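\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A midpoint proof of the counterexample to\\
majority optimality in NICD with erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanisvili and Xie exhibited an unbiased Boolean function on \(5\) bits that beats \(5\)-bit majority in \emph{Non-Interactive Correlation Distillation (NICD) with erasures}, when each bit survives with probability \(p=0.40\). We reprove their theorem, including both exact values, without enumerating erasure patterns. An erased string is the midpoint of two opposite completions. For an unbiased linear threshold function \(h\), this turns the objective \(\E|h(z)|\) into \(\frac12(1-\Stab_{1-2p}[h])\), which can be read off from the squared coefficients of \(h\). The same identity shows that, among unbiased linear threshold functions, the erasure question and the ``Majority is Least Stable'' conjecture have exactly the same counterexamples.
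\end{abstract}

\section*{A brief preface}
We know of two proofs that majority can lose in the erasure problem, and both work through the absolute value case by case. Ivanisvili and Xie \cite{IX} compute six conditional expectations for majority, and use two successive four-way splits for its competitor. Kamath, Kumar and Manurangsi \cite{KKM}, who treat every odd \(n\ge5\), alter majority at two points, determine how each restriction changes in absolute value, and sum the changes with a lemma on binomial variables. This gives the difference between the two values.

Here one reflection removes the absolute value for all unbiased threshold functions at once, and what remains is to square the coefficients of two polynomials. The proof is in Section~\ref{sec:main}, and Appendix~A checks the two textbook expansions it uses. The closest earlier ideas are an identity of Peres \cite{Peres} and an equality of two gaps found in \cite{KKM}; see Remarks~\ref{rem:peres} and~\ref{rem:gap}.

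\section{The problem}
A Boolean function \(h:\{-1,1\}^n\to\{-1,1\}\) is \emph{unbiased} if its uniform average is zero. We identify \(h\) with its multilinear polynomial \(\sum_{S\subseteq[n]}\widehat h(S)\,x^S\), where \(x^S=\prod_{i\in S}x_i\). At a point outside \(\{-1,1\}^n\), the symbol \(h\) always means this polynomial.

\paragraph{Erasures and the objective.}
For \(0<p<1\), the coordinates of \(z\in\{-1,0,1\}^n\) are drawn independently. Each is a uniform sign with probability \(p\), and is \(0\) otherwise. Put
\[
\Phi_p(h):=\E|h(z)|.
\]

\paragraph{Noise stability.}
Suppose that the pairs \((x_i,y_i)\), \(i\in[n]\), are independent, and that each consists of two uniform signs with \(\E[x_iy_i]=\rho\). Then \(\E[x^Sy^T]\) is \(\rho^{|S|}\) if \(S=T\) and \(0\) otherwise, so
\begin{equation}\label{eq:stab}
\Stab_\rho[h]:=\E[h(x)h(y)]=\sum_{S\subseteq[n]}\rho^{|S|}\,\widehat h(S)^2 .
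\end{equation}

\paragraph{Threshold functions.}
An \emph{unbiased linear threshold function (LTF)} is a Boolean function given on \(\{-1,1\}^n\) by \(h(x)=\sgn(w\cdot x)\), where \(w\cdot x\neq0\) for all such \(x\).\footnote{Allowing a constant term gives nothing more. If \(h(x)=\sgn(w_0+w\cdot x)\) with no ties, then \(h(x)+h(-x)\) cannot take both signs, so an unbiased \(h\) is odd. Then \(w\cdot x+w_0\) and \(w\cdot x-w_0\) both have the sign \(h(x)\), and hence so does \(w\cdot x\).} For odd \(n\), the choice \(w=(1,\dots,1)\) gives \(\Maj_n\).

\paragraph{The question.}
The problem list \cite{ODonnellOP}, which credits Yang \cite{Yang}, asks whether \(\Phi_p(h)\le\Phi_p(\Maj_n)\) for every unbiased Boolean \(h\) on \(n\) bits, when \(n\) is odd and \(p<\frac12\).

\section{The five-bit counterexample at \texorpdfstring{$p=0.40$}{p=0.40}}\label{sec:main}
The function of \cite{IX} is
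\[
f(x)=\sgn(x_1-3x_2+x_3-x_4+3x_5),\qquad x\in\{-1,1\}^5 .
\]
The linear form takes odd integer values, so \(f\) is an unbiased LTF.

\begin{theorem}[Ivanisvili and Xie]\label{thm:main}
We have
\[
\Phi_{0.40}(f)=\frac{2689}{6250}=0.43024\;>\;0.42904=\frac{5363}{12500}=\Phi_{0.40}(\Maj_5).
\]
Thus the answer to the question is negative for \(n=5\) and \(p=0.40\).
\end{theorem}

\begin{lemma}\label{lem:mid}
Every unbiased LTF \(h(x)=\sgn(w\cdot x)\) satisfies, for \(0<p<1\),
\[
\Phi_p(h)=\frac{1-\Stab_{1-2p}[h]}{2}.
\]
\end{lemma}

\begin{proof}
Fill the zeros of \(z\) with independent uniform signs to get \(x\), and with the opposite signs to get \(y\). Then \(z=(x+y)/2\), and by multilinearity
\begin{equation}\label{eq:avg}
h(z)=\E\Bigl[\frac{h(x)+h(y)}2\Bigm| z\Bigr].
\end{equation}
The fraction is \(0\) when \(h(x)\ne h(y)\). When \(h(x)=h(y)\), the points \(x\) and \(y\) lie strictly on one side of the hyperplane \(w^\perp\), and so does their midpoint. In that case the fraction equals \(\sgn(w\cdot z)=\pm1\), which is determined by \(z\). Hence nothing cancels in \eqref{eq:avg}, and
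\[
|h(z)|=\Pr[h(x)=h(y)\mid z].
\]
Averaging over \(z\) and using \(h(y)=-h(-y)\) gives \(\Phi_p(h)=\frac12\bigl(1-\E[h(x)h(-y)]\bigr)\). The pairs \((x_i,-y_i)\) are independent pairs of uniform signs with correlation \((1-p)-p\), so the last expectation is \(\Stab_{1-2p}[h]\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write \((u,v,a,b,c)=(-x_2,x_5,x_1,x_3,-x_4)\). Then \(f\) equals \(u\) if \(u=v\), and \(\Maj_3(a,b,c)\) otherwise. Let \(\sigma_k=\sum_{|S|=k}x^S\). The standard expansions of \(\Maj_3\) and \(\Maj_5\) (Appendix~A) give, as in \cite{IX},
\[
f=\frac{u+v}{2}+\frac{(1-uv)(a+b+c-abc)}{4},
\qquad
\Maj_5=\frac{3\sigma_1-\sigma_3+3\sigma_5}{8}.
\]
Adding the squared coefficients in each degree, we get from \eqref{eq:stab}
\begin{equation}\label{eq:two}
\Stab_\rho[f]=\frac{11\rho+4\rho^3+\rho^5}{16},
\qquad
\Stab_\rho[\Maj_5]=\frac{45\rho+10\rho^3+9\rho^5}{64}.
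\end{equation}
At \(\rho=1-2p=\frac15\) these equal \(0.13952\) and \(0.14192\) exactly. Lemma~\ref{lem:mid} turns them into \(0.43024\) and \(0.42904\).
\end{proof}

\section{The link to another conjecture: Majority is least stable}
Benjamini, Kalai and Schramm \cite{BKS} conjectured that, for odd \(n\) and \(\rho\in[0,1]\), no LTF on \(n\) bits has smaller noise stability than \(\Maj_n\). Gopi, Jain and others independently disproved this; see \cite{Jain,BS}, and \cite{KKM} for the history. Ivanisvili and Xie noticed that \(f\) is Jain's example with its variables permuted and negated, but they knew of no implication between the two problems.

Lemma~\ref{lem:mid} supplies one. For odd \(n\), \(0<p<\frac12\) and every unbiased LTF \(h\) on \(n\) bits,
\[
\Phi_p(h)>\Phi_p(\Maj_n)
\quad\Longleftrightarrow\quad
\Stab_{1-2p}[h]<\Stab_{1-2p}[\Maj_n].
\]
An unbiased counterexample for stability at small \(\rho\) is therefore a counterexample for erasures at \(p\) just below \(\frac12\).

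\begin{remark}\label{rem:peres}
Lemma~\ref{lem:mid} is close to a step in Peres's bound on the noise sensitivity of weighted majority. For an unbiased LTF, his identity \cite[(2.4)--(2.5)]{Peres} reads \(\frac12(1-\Stab_{1-2p}[h])=\E[h(x)\sgn(w\cdot z)]\) in our notation. The lemma also follows from this, once one checks that \(h(z)\sgn(w\cdot z)=|h(z)|\). We have not seen it applied to the erasure question.
\end{remark}

\begin{remark}\label{rem:gap}
Let \(g_n\) be Gopi's two-point modification of majority, so that \(g_5\) is \(f\) up to permuting and negating variables. Kamath, Kumar and Manurangsi \cite[Theorem~14]{KKM} compute \(\Phi_p(g_n)-\Phi_p(\Maj_n)\) and \(\Stab_{1-2p}[\Maj_n]-\Stab_{1-2p}[g_n]\) separately, and find that the second is twice the first. By Lemma~\ref{lem:mid}, either computation implies the other. For \(n=5\) and \(\rho=1-2p\), the lemma and \eqref{eq:two} give their gap in the form
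\[
\Phi_p(f)-\Phi_p(\Maj_5)=\frac{\rho\,(1-\rho^2)(1-5\rho^2)}{128}.
\]
For \(p<\frac12\), this is positive exactly when \(p>(5-\sqrt5)/10\approx0.276\).
\end{remark}

\begin{remark}
For an arbitrary Boolean \(h\), the triangle inequality in \eqref{eq:avg} gives only the upper bound \(\Phi_p(h)\le\frac12(1+\Stab_{2p-1}[h])\). If \(h\) is unbiased and \(p\ge\frac12\), this is at most \(p\), which is the theorem of O'Donnell and Wright \cite{OW} that dictators are optimal there. We believe that this use of the coupling goes back to their paper, and claim no novelty for it. What Section~\ref{sec:main} needs is that the bound is an equality for threshold functions.
\end{remark}

\section{For fixed odd \texorpdfstring{$n$}{n} majority wins when \texorpdfstring{$p$}{p} is small}
For completeness we also prove the companion result of \cite{IX}, which plays no part in Theorem~\ref{thm:main}. The explicit range is that of \cite[Theorem~10(iii)]{KKM}, and the idea of isolating the samples with one surviving bit is from \cite{IX}. For \(n=1\) there is nothing to prove.

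\begin{theorem}
Let \(n\ge3\) be odd and let \(0<p<\frac{2}{(n-1)(n+2)}\). Every unbiased Boolean \(h\) on \(n\) bits satisfies \(\Phi_p(h)\le\Phi_p(\Maj_n)\), with equality exactly when \(h\) is \(\Maj_n\) up to negating variables.
\end{theorem}

\begin{proof}
Negating variables preserves \(\Phi_p\), so assume that \(\widehat h(\{i\})\ge0\) for all \(i\). We have \(h(0)=0\) and \(h(\pm e_i)=\pm\widehat h(\{i\})\), where the \(e_i\) are the standard basis vectors. We may thus choose \(s:\{-1,0,1\}^n\to[-1,1]\) with \(sh=|h|\), \(s(0)=0\) and \(s(\pm e_i)=\pm1\).

Obtain \(z\) by erasing coordinates of a uniform \(x\), and put \(G(x)=\E[s(z)\mid x]\). Two or more bits survive with probability at most \(\binom n2p^2\), so
\[
\Bigl|G(x)-p(1-p)^{n-1}\sum_i x_i\Bigr|\le\binom n2p^2<p\bigl(1-(n-1)p\bigr)\le p(1-p)^{n-1}.
\]
Since \(|\sum_ix_i|\ge1\), it follows that \(\Maj_n(x)G(x)>0\) for every \(x\). Therefore
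\[
\Phi_p(h)=\E[h(x)G(x)]\le\E[\Maj_n(x)G(x)]=\E[\Maj_n(z)s(z)]\le\Phi_p(\Maj_n),
\]
and the first inequality is strict unless \(h=\Maj_n\).
\end{proof}

\appendix
\section*{Appendix A}

\paragraph{The two majority expansions.}
We used the well-known identities (see \cite{ODbook})
\[
2\,\Maj_3(a,b,c)=a+b+c-abc,\qquad 8\,\Maj_5=3\sigma_1-\sigma_3+3\sigma_5 .
\]
Both sides of each are odd and symmetric, so it suffices to test one input for each number of minus signs below half. In the first identity, the right side is \(2\) at \((1,1,1)\) and at \((1,1,-1)\). In the second, inputs with \(0\), \(1\) and \(2\) minus signs have \((\sigma_1,\sigma_3,\sigma_5)=(5,10,1)\), \((3,-2,-1)\) and \((1,-2,1)\), and the right side is \(8\) each time.

\end{document}
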